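\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\nrm}[1]{\left\| #1 \right\|}
\newcommand{\scal}[1]{\left\langle #1 \right\rangle}
\newcommand{\Zbar}{\overline{Z}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cvl}{\xrightarrow[n\to\infty]{\mathcal{L}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem*{notation}{Notation}

\begin{document}

\title{A short proof of the central limit theorem for the recursive
conditional geometric median}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
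The conditional geometric median of a Hilbert-valued response can be estimated
by averaging a stochastic gradient algorithm with kernel weights. An elementary
proof is given of the asymptotic normality of this estimator, a theorem of
Cardot, C\'enac and Zitt, under the original hypotheses and for the whole range
of steps and bandwidths. The hyperbolic cosine of the estimation error is shown
to satisfy, in expectation, a single linear recursive inequality. This gives the
mean square rate of the algorithm and reduces the theorem to Lindeberg's theorem
for bounded independent real variables. A density factor missing from the
original expression of the limiting covariance is also restored.
\end{abstract}

\section{Introduction}

Large samples of curves are often recorded together with a real covariate, and
they may contain outliers that are difficult to screen out. A robust description
of the centre of a variable $Y$ with values in a Hilbert space $H$ is its
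geometric median, the minimizer of $z\mapsto\E[\nrm{Y-z}-\nrm{Y}]$ (see
\citealp{Kem87}). \citet{CCZ13} estimate it online with an averaged stochastic
gradient algorithm. \citet{CCZ12} add kernel weights in order to estimate the
median of $Y$ given a covariate $X$, and their main result is a central limit
theorem for the averaged estimator.

Their proof, the only one we know for the conditional median, has three parts.
Almost sure convergence is obtained from the Robbins--Siegmund lemma. A rate of
convergence is then derived on a sequence of localizing events, through a
spectral study of products of operators. Finally, the conditional covariance
operators of the noise are shown to converge, so that the theorem of
\citet{Jak88} on Hilbert-valued martingales applies. The main difficulty is the
rate. Since the gradient is bounded, the drift of the squared error is only
linear far from the median, and the usual recursion for the mean square error
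does not close.

\medskip

This difficulty has since been studied in models without kernel weights. For the
unconditional median, \citet{CCG17} and \citet{God16} combine recursions for
moments of several orders, and \citet{GGRS26} start from a preliminary bound on
the fourth moment. The closest works to ours change the Lyapunov function. For an
objective $f$ on $\R^d$ with bounded Lipschitz Hessian, \citet{GP17} use
functions of the form $f^pe^{\phi(f)}$, whereas \citet{ZHCX25} build a piecewise
function adapted to sub-quadratic objectives. The use of exponential functions
when the drift is bounded is classical (\citealp{Haj82}).

\medskip

We follow this direction with the function $\cosh\nrm{z-m}-1$, where $m$ is the
conditional median. Its variation over one step is bounded by a convexity
inequality on the real line, and the identity $\sinh r\tanh(r/2)=\cosh r-1$
closes the recursion. The bias and the diverging variance due to the kernel are
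absorbed in the same computation. We then evaluate the noise at $m$, which makes
it a sequence of independent variables. None of the three parts above is needed:
we use no almost sure convergence, no localization, no products of operators and
no martingale limit theorem. Neither do we need an induction over moments or any
information on the Hessian away from $m$.

Several ingredients are borrowed, although we prove them in the form we need. The
hyperbolic cosine of a norm is the tool of \citet{Pin94} for martingale tail
bounds. Summation by parts is the usual way to treat averaging
(\citealp{Pel00,CCZ13}). Evaluating the noise at the target goes back to
\citet{PJ92}; see also \citet{SZ22}. The coupling bound on the bias comes from
\citet{CCZ12}, and versions of Lemma~\ref{lem:gradient} appear in \citet{CCZ13}
and \citet{CCG17}.

\medskip

Section~2 contains the hypotheses and the statements. Two short examples in
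Section~3 illustrate the limiting covariance. The complete proof is in Section~4.

\section{Notations, hypotheses and main results}

Let $H$ be a real separable Hilbert space. For $v\neq0$ we put
\[
U(v)=\frac{v}{\nrm v},\qquad J(v)=\frac{I-U(v)\otimes U(v)}{\nrm v},
\]
where $(u\otimes u)t=\scal{u,t}u$, and we put $U(0)=0$. Let $(X_n,Y_n)_{n\ge1}$
be independent copies of a pair $(X,Y)$ with values in $\R\times H$. The variable
$X$ has a density $p$. We write $\mu_{x'}$ for the law of $Y$ given $X=x'$ and
$\E_{x'}$ for the corresponding expectation. A point $x$ with $p(x)>0$ is fixed
throughout.

The hypotheses keep the labels they have in \citet{CCZ12}, where \textbf{A3} is
not among the assumptions of the central limit theorem. Here $\beta>0$, and in
\textbf{A4} and \textbf{A6} the point $x'$ ranges over the support of $p$.
\begin{itemize}
\item[\textbf{A1.}] No straight line has full measure under $\mu_x$.
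\item[\textbf{A2.}] The density $p$ is bounded and
  $|p(x')-p(x)|\le C_2|x'-x|^\beta$ for all $x'\in\R$.
\item[\textbf{A4.}] $\mathcal W_2(\mu_x,\mu_{x'})\le C_4|x'-x|^\beta$, where
  $\mathcal W_2(\mu,\nu)$ is the infimum of $(\E\nrm{Y-Y'}^2)^{1/2}$ over all
  couplings $(Y,Y')$ of $\mu$ and $\nu$.
\item[\textbf{A5.}] The kernel $K$ is a bounded probability density with compact
  support.
\item[\textbf{A6.}] $\E_{x'}\big[\nrm{Y-z}^{-2}\big]\le C_6$ for all $z\in H$.
\end{itemize}
The conditional median $m=m(x)$ is the minimizer, unique under \textbf{A1}
(\citealp{Kem87}), of the convex function
\[
G(z)=p(x)\,\E_x\big[\nrm{Y-z}-\nrm{Y}\big].
\]
Take steps $\gamma_n=c_\gamma n^{-\gamma}$ and bandwidths $h_n=c_hn^{-h}$, with
$c_\gamma,c_h>0$, and let
\[
W_n=\frac1{h_n}K\Big(\frac{X_{n+1}-x}{h_n}\Big),\qquad g_n(z)=W_n\,U(z-Y_{n+1}).
\]
The algorithm and its average are
\begin{equation}\label{eq:algo}
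Z_{n+1}=Z_n-\gamma_n\,g_n(Z_n),\qquad \Zbar_n=\frac1n\sum_{k=1}^nZ_k,
\end{equation}
where $Z_1$ is independent of $(X_n,Y_n)_{n\ge2}$. We first bound the error of
the algorithm before averaging.

\begin{prop}\label{prop:rate}
Let \textup{\textbf{A1}, \textbf{A2}} and \textup{\textbf{A4}--\textbf{A6}} hold,
let $0<h<\gamma<1$ and let $Z_1$ be deterministic. There is a constant $C$ such
that, for all $n\ge1$,
\[
\tfrac12\,\E\nrm{Z_n-m}^2\le\E\big[\cosh\nrm{Z_n-m}-1\big]
\le C\Big(\frac{\gamma_n}{h_n}+h_n^{2\beta}\Big).
\]
\end{prop}

Unlike the bound used in the original proof, this one involves neither localizing
events nor a logarithmic factor. It leads to the main result, Theorem~2.3 of
\citet{CCZ12}.

\begin{thm}\label{thm:clt}
Let \textup{\textbf{A1}, \textbf{A2}} and \textup{\textbf{A4}--\textbf{A6}} hold,
and suppose that
\begin{equation}\label{eq:exponents}
\gamma<1,\qquad 2\gamma-h>1,\qquad h>(2\beta+1)^{-1}.
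\end{equation}
Then, in $H$,
\[
\frac{n}{\sqrt{\sum_{k=1}^n h_k^{-1}}}\,\big(\Zbar_n-m\big)
\cvl\CN\big(0,\Gamma^{-1}\Sigma\Gamma^{-1}\big),
\]
where
\[
\Sigma=p(x)\Big(\int K^2\Big)\,\E_x\big[U(Y-m)\otimes U(Y-m)\big],
\qquad
\Gamma=p(x)\,\E_x\big[J(Y-m)\big].
\]
\end{thm}

Since $\sum_{k\le n}h_k^{-1}\sim n/((1+h)h_n)$, an equivalent statement is that
$\sqrt{nh_n}(\Zbar_n-m)$ converges in law to
$\CN(0,(1+h)^{-1}\Gamma^{-1}\Sigma\Gamma^{-1})$.

\begin{rem}\label{rem:factor}
In the arXiv version of \citet{CCZ12}, to which we refer, $\Gamma$ is displayed
without the factor $p(x)$. In the proof given there, $\Gamma$ serves as the
Hessian of $G$ at $m$, which is the operator defined above.
Section~\ref{sec:units} confirms that the factor cannot be omitted.
\end{rem}

\begin{rem}
The original statement also assumes $\gamma+\beta h>1$. This follows from
\eqref{eq:exponents}, which gives $\gamma>(1+h)/2$ and $\beta h>(1-h)/2$. Our
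$\Zbar_n$ is called $\Zbar_{n+1}$ there. The shift has no effect, because the
ratio of consecutive normalizing constants tends to $1$.
\end{rem}

\section{Examples}

\subsection{A Gaussian model}

Let $H=\R^3$ and $Y=\theta(X)+\xi$, where $\theta$ is Lipschitz and $X$, $\xi$
are independent standard Gaussian variables in $\R$ and $\R^3$. The hypotheses on
the law hold with $\beta=1$. In particular, \textbf{A6} holds because $\xi$ has a
bounded density and $\nrm{y}^{-2}$ is locally integrable. By symmetry
$m=\theta(x)$ and $\E[U(\xi)\otimes U(\xi)]=I/3$. As $\nrm\xi$ is independent of
$U(\xi)$ and $\E\nrm\xi^{-1}=\sqrt{2/\pi}$, we get
\[
\Gamma^{-1}\Sigma\Gamma^{-1}=\frac{3\pi}{8}\,\frac{\int K^2}{p(x)}\,I .
\]
As in kernel regression, the variance is inversely proportional to the density of
the covariate.

\subsection{A change of units}\label{sec:units}

In the general model, multiply $X$, $x$, $c_h$ and $c_\gamma$ by the same number
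$a>0$. The products $\gamma_nW_n$, and hence the iterates, do not change. The sum
$\sum_{k\le n}h_k^{-1}$ is divided by $a$, so the limiting covariance must be
multiplied by $a$. Since $p(x)$ is divided by $a$, this agrees with
Theorem~\ref{thm:clt}. Without the factor $p(x)$ in $\Gamma$, the covariance
would be divided by $a$ instead.

\section{Proofs}

\begin{notation}
We set $T_n=Z_n-m$, $\CF_n=\sigma(X_k,Y_k;\,k\le n)$ and
\[
\Phi_n(z)=\E[g_n(z)],\qquad \Phi(z)=p(x)\,\E_x[U(z-Y)].
\]
We take $Z_1$ deterministic. Theorem~\ref{thm:clt} for a random $Z_1$ follows by
conditioning on $Z_1$ and dominated convergence, since the limit law does not
depend on the starting point. Thus $Z_n$ is $\CF_n$-measurable and
$\E[g_n(Z_n)\mid\CF_n]=\Phi_n(Z_n)$. The letter $C$ denotes positive constants
that depend only on the model and on the parameters of the algorithm.
\end{notation}

\subsection{About the assumptions}

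The inverse moment in \textbf{A6} is used through two inequalities on unit
vectors.

\begin{lem}\label{lem:unit}
For $v\ne0$ and $t\in H$,
\begin{align}
\nrm{U(v+t)-U(v)}&\le 2\nrm t/\nrm v,\label{eq:U1}\\
\nrm{U(v+t)-U(v)-J(v)t}&\le4\nrm t^2/\nrm v^2.\label{eq:U2}
\end{align}
\end{lem}

\begin{proof}
By homogeneity we may take $\nrm v=1$, so that $J(v)$ is the orthogonal
projection on $v^\perp$. Let $w=U(v+t)$ and $b=1-\nrm{v+t}$. Then $|b|\le\nrm t$
and $w-v=t+bw$, which gives \eqref{eq:U1}. Projecting this identity on $v^\perp$,
we obtain
\[
w-v-J(v)t=b\,J(v)(w-v)+\scal{w-v,v}v .
\]
The first term on the right has norm at most $2\nrm t^2$. The second has norm
$\frac12\nrm{w-v}^2\le2\nrm t^2$ if $w\ne0$, and $1=\nrm t^2$ if $w=0$.
\end{proof}

The next lemma controls both the bias and the variance due to the kernel.

\begin{lem}\label{lem:kernel}
Let $f$ be a $2$-Lipschitz map from the closed unit ball of $H$ to $H$ or $\R$,
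with $\nrm f\le1$. For $j\in\{1,2\}$, $z\in H$ and $n\ge1$,
\[
\nrm{h_n^{j-1}\,\E\big[W_n^j\,f(U(z-Y_{n+1}))\big]
-p(x)\Big(\int K^j\Big)\E_x\big[f(U(z-Y))\big]}\le Ch_n^\beta .
\]
\end{lem}

\begin{proof}
Let $F(x')=p(x')\,\E_{x'}[f(U(z-Y))]$, with $F(x')=0$ if $p(x')=0$. For any
coupling $(Y,Y')$ of $\mu_x$ and $\mu_{x'}$, \eqref{eq:U1}, the Cauchy--Schwarz
inequality and \textbf{A6} give
\[
\E\nrm{f(U(z-Y'))-f(U(z-Y))}\le4\,\E\,\frac{\nrm{Y-Y'}}{\nrm{Y-z}}
\le4\sqrt{C_6}\,\big(\E\nrm{Y-Y'}^2\big)^{1/2}.
\]
Hence $\nrm{F(x')-F(x)}\le C|x'-x|^\beta$, by \textbf{A2} and \textbf{A4}. The
difference to be bounded equals $\int K^j(u)\,(F(x+h_nu)-F(x))\,du$, and
$\int K^j(u)|u|^\beta du$ is finite by \textbf{A5}.
\end{proof}

Taking $f(u)=u$ with $j=1$, then $f=1$ with $j=2$, and recalling that $K$ is
bounded, we get
\begin{equation}\label{eq:basic}
\sup_{z\in H}\nrm{\Phi_n(z)-\Phi(z)}\le Ch_n^\beta,\qquad
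\E[W_n^2]\le \frac C{h_n},\qquad 0\le W_n\le\frac C{h_n}.
\end{equation}

\subsection{First properties}

\begin{lem}\label{lem:gradient}
The operator $\Gamma$ has a bounded inverse. Moreover, there is $c>0$ such that,
for all $t\in H$,
\begin{align}
\nrm{\Phi(m+t)-\Gamma t}&\le C\nrm t^2,\label{eq:linear}\\
\scal{U(t),\Phi(m+t)}&\ge 4c\tanh(\nrm t/2).\label{eq:drift}
\end{align}
\end{lem}

\begin{proof}
By \textbf{A6}, $\mu_x$ has no atom. By dominated convergence, the derivative of
$G$ at $z$ in a direction $e$ is therefore $\scal{e,\Phi(z)}$. In particular
$\Phi(m)=0$, and \eqref{eq:linear} follows from \textbf{A6} by integrating
\eqref{eq:U2} with $v=m-Y$.

The operator $\Gamma$ is a multiple of the identity minus a nonnegative
self-adjoint operator of finite trace. The latter is compact, so it has a unit
eigenvector $e_0$ for its largest eigenvalue. Thus $\Gamma\ge\lambda I$, where
\[
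\lambda=\scal{e_0,\Gamma e_0}
=p(x)\,\E_x\bigg[\frac{1-\scal{e_0,U(Y-m)}^2}{\nrm{Y-m}}\bigg].
\]
Since $\mu_x$ is not carried by the line $m+\R e_0$, we have $\lambda>0$, and
$\Gamma^{-1}$ is bounded.

Finally, let $e$ be a unit vector and $\varphi(r)=\scal{e,\Phi(m+re)}$. By
\eqref{eq:linear}, $\varphi(r)\ge\lambda r-Cr^2\ge\lambda r/2$ for
$0\le r\le r_0:=\lambda/(2C)$. As $G$ is convex, $\varphi$ is nondecreasing, so
$\varphi(r)\ge\frac\lambda2\min(r,r_0)$ for all $r\ge0$. This proves
\eqref{eq:drift}, because $\tanh(r/2)\le\min(r,1)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rate}}

\paragraph{Step 1 --- A deterministic inequality.}
We claim that, for $t,d\in H$ with $\nrm d\le1$,
\begin{equation}\label{eq:cosh}
\cosh\nrm{t-d}\le\big(1+\nrm d^2\big)\cosh\nrm t-\scal{U(t),d}\sinh\nrm t .
\end{equation}
Put $r=\nrm t$, $s=\nrm d$ and $\tau=\scal{U(t),U(d)}\in[-1,1]$, so that
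\[
\nrm{t-d}^2=\tfrac{1+\tau}2(r-s)^2+\tfrac{1-\tau}2(r+s)^2 .
\]
The function $q\mapsto\cosh\sqrt q=\sum_{k\ge0} q^k/(2k)!$ is convex on
$[0,\infty)$. Therefore
\[
\cosh\nrm{t-d}\le\tfrac{1+\tau}2\cosh(r-s)+\tfrac{1-\tau}2\cosh(r+s)
=\cosh r\cosh s-\tau\sinh r\sinh s ,
\]
which is the classical comparison between the Euclidean and hyperbolic laws of
cosines. Replacing $\cosh s$ by $1$ and $\sinh s$ by $s$ changes the last
expression by at most $(e^s-1-s)\cosh r\le s^2\cosh r$. This proves
\eqref{eq:cosh}.

\paragraph{Step 2 --- The recursion.}
Let $V_n=\cosh\nrm{T_n}-1$, a bounded variable for each $n$, and let
$\ep_n=\gamma_n/h_n+h_n^{2\beta}$, which tends to $0$. By \eqref{eq:basic},
$\nrm{\gamma_ng_n(Z_n)}\le\gamma_nW_n\le1$ beyond a deterministic rank. From that
rank on, \eqref{eq:cosh} and \eqref{eq:basic} give
\[
\E[V_{n+1}\mid\CF_n]\le V_n+C\gamma_n\ep_n(1+V_n)
-\gamma_n\scal{U(T_n),\Phi_n(Z_n)}\sinh\nrm{T_n}.
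\]
For $r=\nrm{T_n}$ we have $\sinh r\tanh(r/2)=V_n$ and $\sinh^2r=V_n(V_n+2)$. By
\eqref{eq:drift}, \eqref{eq:basic} and the arithmetic--geometric mean inequality,
\[
\scal{U(T_n),\Phi_n(Z_n)}\sinh\nrm{T_n}
\ge4cV_n-Ch_n^\beta\sqrt{V_n(V_n+2)}
\ge3cV_n-C\ep_n(1+V_n).
\]
Take expectations. Since $\ep_n\to0$, there are $n_0$ and $C_0$ such that
\begin{equation}\label{eq:recursion}
\E V_{n+1}\le(1-2c\gamma_n)\,\E V_n+C_0\gamma_n\ep_n,\qquad n\ge n_0 .
\end{equation}

We conclude by the induction of \citet{Chu54}. As $\ep_{n+1}/\ep_n=1+O(1/n)$ and
$\gamma<1$, we may increase $n_0$ so that $2c\gamma_n\le1$ and
$(1-c\gamma_n)\ep_n\le\ep_{n+1}$ for $n\ge n_0$. Choose $M\ge C_0/c$ such that
$\E V_n\le M\ep_n$ for $n\le n_0$. If this bound holds at some rank $n\ge n_0$,
then \eqref{eq:recursion} gives
$\E V_{n+1}\le M(1-c\gamma_n)\ep_n\le M\ep_{n+1}$. It thus holds for all $n$. The
first inequality of the proposition is just $r^2/2\le\cosh r-1$. \qed

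\subsection{Proof of Theorem~\ref{thm:clt}}

By \eqref{eq:exponents}, $0<h<2\gamma-1<\gamma<1$ and $2\beta h>1-h>\gamma-h$.
Proposition~\ref{prop:rate} therefore yields
\begin{equation}\label{eq:rate}
\E\nrm{T_k}^2\le Ck^{h-\gamma}.
\end{equation}
Let $s_n=(\sum_{k\le n}h_k^{-1})^{1/2}$, which is of exact order $n^{(1+h)/2}$,
and define
\[
\zeta_k=g_k(m)-\Phi_k(m),\qquad
\eta_k=g_k(Z_k)-\Phi_k(Z_k)-\zeta_k,\qquad
\delta_k=\Phi_k(Z_k)-\Gamma T_k .
\]
By \eqref{eq:algo},
$(T_k-T_{k+1})/\gamma_k=g_k(Z_k)=\Gamma T_k+\zeta_k+\delta_k+\eta_k$. Summing
over $k$,
\begin{equation}\label{eq:decomp}
n\,\Gamma(\Zbar_n-m)=-\sum_{k=1}^n\zeta_k
+\sum_{k=1}^n\frac{T_k-T_{k+1}}{\gamma_k}-\sum_{k=1}^n\delta_k-\sum_{k=1}^n\eta_k .
\end{equation}

\paragraph{Step 1 --- The CLT for the independent sum.}
Let $S_n=s_n^{-1}\sum_{k\le n}\zeta_k$ and let $N$ have law $\CN(0,\Sigma)$,
which exists because $\Sigma$ has finite trace. For an orthogonal projection $P$,
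apply Lemma~\ref{lem:kernel} with $j=2$ and $f(u)=\nrm{Pu}^2$. Since
$\Phi_k(m)\to0$,
\[
h_k\,\E\nrm{P\zeta_k}^2\longrightarrow
p(x)\Big(\int K^2\Big)\E_x\nrm{PU(Y-m)}^2=\E\nrm{PN}^2 .
\]
The $\zeta_k$ are independent and centred, so $\E\nrm{PS_n}^2$ is the mean of the
numbers $h_k\E\nrm{P\zeta_k}^2$, $k\le n$, with weights $h_k^{-1}/s_n^2$. Hence
\begin{equation}\label{eq:proj}
\E\nrm{PS_n}^2\longrightarrow\E\nrm{PN}^2 .
\end{equation}
Moreover, $\max_{k\le n}\nrm{\zeta_k}/s_n\le Cn^{(h-1)/2}\to0$ by
\eqref{eq:basic}.

We use Lindeberg's theorem in the following form. If the rows of a triangular
array consist of independent centred real variables, bounded by constants that
tend to $0$, and if the variances of the row sums tend to $\sigma^2\ge0$, then
these sums converge in law to $\CN(0,\sigma^2)$. With $P$ of rank one in
\eqref{eq:proj}, it shows that $\scal{S_n,e}$ converges in law to $\scal{N,e}$
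for every $e\in H$.

Let $P_d$ be the projection on the first $d$ vectors of an orthonormal basis. By
the Cram\'er--Wold device, $P_dS_n$ converges in law to $P_dN$. For a bounded
$1$-Lipschitz function $\psi:H\to\R$, \eqref{eq:proj} with $P=I-P_d$ then gives
\[
\limsup_{n\to\infty}\big|\E\psi(S_n)-\E\psi(N)\big|
\le2\big(\E\nrm{(I-P_d)N}^2\big)^{1/2}.
\]
The right-hand side tends to $0$ as $d$ grows, so $S_n$ converges in law to $N$
in $H$.

\paragraph{Step 2 --- The three error terms.}
We show that the last three sums in \eqref{eq:decomp} are $o(s_n)$ in $L^1$.
First, summation by parts gives
\[
\sum_{k=1}^n\frac{T_k-T_{k+1}}{\gamma_k}
=\frac{T_1}{\gamma_1}-\frac{T_{n+1}}{\gamma_n}
+\sum_{k=2}^n\Big(\frac1{\gamma_k}-\frac1{\gamma_{k-1}}\Big)T_k .
\]
By \eqref{eq:rate} and $0\le\gamma_k^{-1}-\gamma_{k-1}^{-1}\le Ck^{\gamma-1}$,
the expected norm of this sum is at most $Cn^{(\gamma+h)/2}$. This is $o(s_n)$
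because $\gamma<1$.

Next, by \eqref{eq:basic}, \eqref{eq:linear} and \eqref{eq:rate},
\[
\E\nrm{\delta_k}\le C\big(k^{h-\gamma}+k^{-\beta h}\big)=o\big(k^{(h-1)/2}\big),
\]
because $2\gamma-h>1$ and $h(2\beta+1)>1$. Thus
$\sum_{k\le n}\E\nrm{\delta_k}=o(s_n)$.

Finally, $\eta_k$ is the $\CF_{k+1}$-measurable variable $g_k(Z_k)-g_k(m)$ minus
its conditional expectation given $\CF_k$, so the $\eta_k$ are orthogonal in
$L^2$. By \eqref{eq:U1}, the independence of $T_k$ and $(X_{k+1},Y_{k+1})$, and
\textbf{A6} applied conditionally on $X_{k+1}$,
\[
\E\nrm{\eta_k}^2\le\E\nrm{g_k(Z_k)-g_k(m)}^2
\le4\,\E\nrm{T_k}^2\;\E\bigg[\frac{W_k^2}{\nrm{Y_{k+1}-m}^2}\bigg]
\le\frac{Ck^{h-\gamma}}{h_k}.
\]
This is $o(h_k^{-1})$, so $\E\|\sum_{k\le n}\eta_k\|^2=o(s_n^2)$.

\medskip

We have proved that $(n/s_n)\,\Gamma(\Zbar_n-m)+S_n$ tends to $0$ in $L^1$. As
$\Gamma^{-1}$ is bounded, $(n/s_n)(\Zbar_n-m)$ converges in law to
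$-\Gamma^{-1}N$, whose law is $\CN(0,\Gamma^{-1}\Sigma\Gamma^{-1})$. \qed

\begin{thebibliography}{99}

\bibitem[Cardot et~al.(2017)]{CCG17}
Cardot, H., C\'enac, P., and Godichon-Baggioni, A. (2017).
Online estimation of the geometric median in Hilbert spaces: nonasymptotic
confidence balls. \emph{Ann. Statist.}, 45:591--614.

\bibitem[Cardot et~al.(2012)]{CCZ12}
Cardot, H., C\'enac, P., and Zitt, P.-A. (2012).
Recursive estimation of the conditional geometric median in Hilbert spaces.
\emph{Electron. J. Stat.}, 6:2535--2562. arXiv:1204.3213.

\bibitem[Cardot et~al.(2013)]{CCZ13}
Cardot, H., C\'enac, P., and Zitt, P.-A. (2013).
Efficient and fast estimation of the geometric median in Hilbert spaces with an
averaged stochastic gradient algorithm. \emph{Bernoulli}, 19:18--43.

\bibitem[Chung(1954)]{Chu54}
Chung, K.~L. (1954). On a stochastic approximation method.
\emph{Ann. Math. Statist.}, 25:463--483.

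\bibitem[Gadat and Panloup(2017)]{GP17}
Gadat, S. and Panloup, F. (2017).
Optimal non-asymptotic bound of the Ruppert--Polyak averaging without strong
convexity. arXiv:1709.03342.

\bibitem[Godichon-Baggioni(2016)]{God16}
Godichon-Baggioni, A. (2016).
Estimating the geometric median in Hilbert spaces with stochastic gradient
algorithms: $L^p$ and almost sure rates of convergence.
\emph{J. Multivariate Anal.}, 146:209--222.

\bibitem[Guillot et~al.(2026)]{GGRS26}
Guillot, P., Godichon-Baggioni, A., Robin, S., and Sansonnet, L. (2026).
Geometric median and missing data. arXiv:2612.26202.

\bibitem[Hajek(1982)]{Haj82}
Hajek, B. (1982).
Hitting-time and occupation-time bounds implied by drift analysis with
applications. \emph{Adv. in Appl. Probab.}, 14:502--525.

\bibitem[Jakubowski(1988)]{Jak88}
Jakubowski, A. (1988).
Tightness criteria for random measures with application to the principle of
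conditioning in Hilbert spaces. \emph{Probab. Math. Statist.}, 9:95--114.

\bibitem[Kemperman(1987)]{Kem87}
Kemperman, J.~H.~B. (1987). The median of a finite measure on a Banach space.
In \emph{Statistical Data Analysis Based on the $L_1$-Norm and Related Methods},
pages 217--230. North-Holland.

\bibitem[Pelletier(2000)]{Pel00}
Pelletier, M. (2000).
Asymptotic almost sure efficiency of averaged stochastic algorithms.
\emph{SIAM J. Control Optim.}, 39:49--72.

\bibitem[Pinelis(1994)]{Pin94}
Pinelis, I. (1994).
Optimum bounds for the distributions of martingales in Banach spaces.
\emph{Ann. Probab.}, 22:1679--1706.

\bibitem[Polyak and Juditsky(1992)]{PJ92}
Polyak, B.~T. and Juditsky, A.~B. (1992).
Acceleration of stochastic approximation by averaging.
\emph{SIAM J. Control Optim.}, 30:838--855.

\bibitem[Shao and Zhang(2022)]{SZ22}
Shao, Q.-M. and Zhang, Z.-S. (2022).
Berry--Esseen bounds for multivariate nonlinear statistics with applications to
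M-estimators and stochastic gradient descent algorithms.
\emph{Bernoulli}, 28:1548--1576.

\bibitem[Zhang et~al.(2025)]{ZHCX25}
Zhang, Y., Huo, D., Chen, Y., and Xie, Q. (2025).
A piecewise Lyapunov analysis of sub-quadratic SGD: applications to robust and
quantile regression. arXiv:2504.08178.

\end{thebibliography}
\end{document}
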